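# Reputational Algorithm Refusal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weitzner (2024) shows that a worker who cares about his reputation overrides an algorithm too often. This paper asks whether that worker would agree to use the algorithm at all, when the firm is free to design how it is used. The setting is Weitzner's: one binary forecast, two equally likely and privately known skill levels, and a payoff linear in reputation. As long as the final forecast and the outcome are public, no design gives the high-skill worker a better expected reputation than forecasting unaided. Every design that beats both the worker alone and the algorithm alone gives him a strictly worse one. If the worker can publicly refuse, and beliefs about refusal satisfy the D1 criterion, the firm can beat both if and only if a flat adoption bonus exceeds an explicit threshold. That threshold is larger than the entire unaided skill premium. With two or more forecasts the reputation bound fails, and I prove an approximate version.

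## 1 Introduction

Firms pair workers with algorithms in the hope that the pair will outperform each of its members. This outcome, called complementarity, has proved elusive. In a meta-analysis of experiments, Vaccaro, Almaatouq and Malone (2024) find that the pair does worse on average than its better member.

Weitzner (2024) identifies one obstacle. A low-skill worker who always followed the algorithm would give himself away, so he sometimes overrides it against his better judgment. In that analysis the firm chooses whether to adopt the algorithm and the worker has no say. Yet physicians, judges and senior analysts can often decline a tool and be seen to decline it. A firm facing such workers could try to make the tool more acceptable. It could hide the algorithm's output from evaluators, let workers defer to it in confidence, or veto some overrides at random. Is there any design that achieves complementarity and that workers would accept?

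In this paper, I show that in Weitzner's environment the answer is no, unless workers are paid enough to accept or a refusal is held against them. To see why, consider a design that looks ideal. The algorithm's output is hidden from the manager, the low-skill worker quietly follows it, and the high-skill worker uses his own judgment. The forecast is efficient. However, the low-skill worker is now right more often, so being right says less about skill. The high-skill worker would rather be seen working without the tool. Once he does so, using it marks a worker as low-skill.

One might expect a cleverer design to compensate him, for example by asking the worker about his skill and publishing a suitable grade. My first main result rules this out. Formally, I allow any finite mediated procedure in which the final forecast and the outcome become public. With one binary forecast, two skill levels and a payoff linear in reputation, the high-skill worker's expected reputation is at most what he earns unaided, in every equilibrium. His loss is at least a constant times the square of the accuracy gained over the better of the worker and the algorithm.

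I next let the worker publicly accept or refuse the procedure, and let the firm pay a flat bonus for accepting. Suppose the two types are equally likely, their signals have precisions $h>\ell$, and the algorithm's precision lies between the two. When beliefs about refusal satisfy the D1 criterion, some procedure achieves complementarity if and only if the bonus exceeds

$$b^*=\frac{(h-\ell)(h+\ell-1)}{(h+\ell)(2-h-\ell)}.$$

This threshold does not depend on the algorithm's precision. It exceeds the whole difference in expected pay between the two types when they work unaided, and it must be paid however small the desired gain in accuracy. I also find the least bonus that supports the first-best. It is attained by hiding the algorithm's output and sometimes disclosing that a *correct* forecast came from the algorithm.

The results are consistent with evidence that workers rely less on AI when their reliance is visible (Almog, 2025) and that AI can make people harder to screen (Cowgill, Hernández-Lagos and Wright, 2026).

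The idea that an expert may turn down help to look able is not new. Levy (2004) shows that careerist decision makers contradict public information and may decline free advice. Related forces appear in Catonini and Stepanov (2019) for advice, Dai and Singh (2020) for diagnostic tests, and Erlei and Meub (2024) for algorithmic aids. These papers analyze particular games. To my knowledge, the bound over all procedures, the resulting impossibility of complementarity and the exact bonus thresholds are new.

From a theory perspective, the reputation bound is closest to Hörner and Onuchic (2026). They show, in a different model, that an equilibrium with a truthful expert attains the commitment bound for telling him apart from a quack. Doval and Smolin (2024) characterize the expected reputations that information structures can generate. Here, the information must first be obtained from the worker. My constructions use randomized pooling in the spirit of Rayo and Segal (2010).

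## 2 Model Setup

### 2.1 Information Structure

The primitives are those of Weitzner (2024). A state $\omega\in\{0,1\}$ takes each value with equal probability. A worker privately knows his skill $\theta\in\{H,L\}$, which is independent of $\omega$. He privately observes a signal $s\in\{0,1\}$ that equals $\omega$ with probability $\upsilon_\theta$ in each state. Write $\upsilon_H=h$, $\upsilon_L=\ell$ and $\delta=h-\ell$. An algorithm produces a signal $a\in\{0,1\}$ that equals $\omega$ with probability $\alpha$ in each state, and is independent of $(\theta,s)$ given $\omega$.

**Assumption 1.** $\frac12<\ell<\alpha<h<1$.

The two types are equally likely. Because the adoption decision may move beliefs, I state the first results for any belief $p\in(0,1)$ that the worker is high-skill. Let $\bar\upsilon=ph+(1-p)\ell$ be the worker's average precision.

### 2.2 Workflows

**Definition 1.** A *workflow* is a finite procedure, to which the firm commits, run by software that observes $a$ and can randomize. The software exchanges confidential messages with the worker and selects a forecast $m\in\{0,1\}$. The state is then revealed, further messages may be exchanged, and the software publishes a *record* $z$ that includes $m$ and $\omega$. The software has no access to $\theta$ or $s$ except through the worker's messages.

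The manager, who may stand for the labor market, observes only the record. Weitzner's game is the workflow that shows $a$ to the worker, lets him choose $m$, and publishes $(m,a,\omega)$. The definition also covers hiding, delaying or garbling the algorithm's signal, as well as confidence reports, vetoes and grades.

### 2.3 Worker's Objective and Equilibrium Concept

The worker's reputation $r(z)$ is the probability that the manager assigns to high skill. In an *equilibrium*, each type's strategy maximizes his expected reputation $U_\theta$, and $r(z)=\Pr(H\mid z)$ for every record that has positive probability.

Call $g=U_H-U_L$ the *skill premium*. Reputations average to $p$, so

$$U_H=p+(1-p)g,\qquad U_L=p(1-g).\tag{1}$$

Since $E[r^2]=pU_H$, the variance of reputation is $p(1-p)g$. The premium therefore also measures how much the manager learns.

Let $A=\Pr(m=\omega)$ be the accuracy of the forecast, and let $\bar A=\max\{\alpha,\bar\upsilon\}$. An equilibrium achieves *complementarity* if $A>\bar A$.

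**Lemma 1.** *In any workflow:*

*(a) every equilibrium has $g\ge0$;*

*(b) if both types use the same strategy, then $A\le\bar A$;*

*(c) $A\le ph+(1-p)\alpha$, with equality if and only if, with probability one, $m=s$ for the high-skill worker and $m=a$ for the low-skill worker.*

*Proof.* See Appendix. ∎

The case of equality in (c) is the *first-best*.

## 3 Benchmark: No Algorithm

Suppose the worker announces a forecast without seeing $a$. If he is expected to report his signal, his reputations after a right and a wrong forecast are

$$\rho_1=\frac{ph}{\bar\upsilon},\qquad \rho_0=\frac{p(1-h)}{1-\bar\upsilon}.$$

Type $\theta$ then earns $B_\theta(p)=\upsilon_\theta\rho_1+(1-\upsilon_\theta)\rho_0$. This payoff is continuous and strictly increasing in $p$, from $B_\theta(0)=0$ to $B_\theta(1)=1$. The unaided skill premium is

$$g^0(p)=B_H(p)-B_L(p)=\frac{p(1-p)\delta^2}{\bar\upsilon(1-\bar\upsilon)}.$$

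Define

$$p^*=\frac{\ell(1-\ell)}{\ell(1-\ell)+h(1-h)}\in\left(\tfrac12,1\right).$$

**Proposition 1.** *Truth-telling is an equilibrium of the benchmark. The premium $g^0$ is strictly increasing on $[0,\frac12]$ and strictly decreasing on $[p^*,1]$. On $[\frac12,p^*]$ it satisfies $g^0(p)\ge g^0(\frac12)=g^0(p^*)$.*

*Proof.* As in Weitzner's Proposition 1, $\rho_1>\rho_0$, so the worker reports the state he considers more likely. Next, $\bar\upsilon(1-\bar\upsilon)=ph(1-h)+(1-p)\ell(1-\ell)+p(1-p)\delta^2$. Hence

$$\frac1{g^0(p)}=1+\frac1{\delta^2}\left(\frac{h(1-h)}{1-p}+\frac{\ell(1-\ell)}{p}\right).$$

The term in parentheses is strictly convex in $p$, and equals $2h(1-h)+2\ell(1-\ell)$ at both $\frac12$ and $p^*$. The claims follow. ∎

The firm can combine the announced forecast with $a$ afterwards. Doing so leaves reputations unchanged and gives accuracy $\bar A$ at best.

## 4 Algorithm

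Fix a workflow and an equilibrium, and let $P$ be the resulting distribution of all variables. Let $\tilde P$ be the distribution that would arise if both types used the high-skill worker's strategy, each with his own signal. The divergence

$$\chi^2=\sum_{z:\,P(z)>0}\frac{(\tilde P(z)-P(z))^2}{P(z)}$$

measures how far the low-skill worker's visible behavior is from imitation.

**Proposition 2 (Reputation Bound).** *For every $p\in(0,1)$, every equilibrium of every workflow satisfies*

$$p\,\big(B_H(p)-U_H\big)\;\ge\;\rho_0\rho_1\,\chi^2\;\ge\;4\rho_0\rho_1\big(\max\{A-\bar A,0\}\big)^2.\tag{2}$$

*In particular, $g\le g^0(p)$, and the inequality is strict if the equilibrium achieves complementarity.*

*Proof.* Let $\rho$ be the random variable that equals $\rho_1$ when $s=\omega$ and $\rho_0$ otherwise, so that $\rho=\Pr(H\mid s,\omega)$. Write $\tilde E$ for expectation under $\tilde P$. Then $\tilde E[\rho]=p$ and $\tilde E[\rho^2]=pB_H(p)$.

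Under $\tilde P$, the record is independent of $\theta$ given $(s,\omega)$. Moreover, $P$ and $\tilde P$ agree on the event $\theta=H$. Therefore

$$pU_H=\tilde E[\rho\, r],\qquad r(z)P(z)=\tilde E[\rho\mid z]\,\tilde P(z).\tag{3}$$

Since $\rho>0$, every record with $\tilde P(z)>0$ has $P(z)>0$ and $r(z)>0$.

The low-skill worker does not gain by using the high-skill worker's strategy, so

$$\tilde E[r]\le pU_H+(1-p)U_L=p.\tag{4}$$

Jensen's inequality and (3) give

$$\tilde E\!\left[\frac r\rho\right]\ge\sum_z\tilde P(z)\frac{r(z)}{\tilde E[\rho\mid z]}=\sum_z\frac{\tilde P(z)^2}{P(z)}=1+\chi^2,\tag{5}$$

where the sums run over records with $\tilde P(z)>0$.

Because $(\rho-\rho_0)(\rho-\rho_1)=0$, we have $\rho=\rho_0+\rho_1-\rho_0\rho_1/\rho$. Multiplying by $\rho-r$ and taking expectations,

$$p\big(B_H(p)-U_H\big)=(\rho_0+\rho_1)\big(p-\tilde E[r]\big)+\rho_0\rho_1\big(\tilde E[r/\rho]-1\big).\tag{6}$$

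Substituting (4) and (5) proves the first inequality in (2).

For the second, let $c(z)$ indicate that $m=\omega$, and let $\tilde A=\tilde E[c]$. By the Cauchy–Schwarz inequality,

$$|A-\tilde A|=\Big|\sum_z\big(P(z)-\tilde P(z)\big)\big(c(z)-\tfrac12\big)\Big|\le\tfrac12\sqrt{\chi^2}.\tag{7}$$

Lemma 1(b) gives $\tilde A\le\bar A$, which completes the proof of (2). The last claim follows from (1). ∎

Intuitively, the only way to favor the high-skill worker without attracting imitators is to reward a right signal over a wrong one. To widen that gap, a workflow must push his reputation after a wrong signal below $\rho_0$. Bayes' rule allows this only if more low-skill workers share those records. Fewer of them then share the records of success, and imitation becomes profitable. Unaided forecasting already sits at the limit. Complementarity requires the low-skill worker to do something other than imitate, and (2) charges the cost to the high-skill worker.

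I next apply this to Weitzner's game, with $p=\frac12$. His Propositions 3 and 4 establish a unique informative equilibrium. The high-skill worker reports $s$. The low-skill worker reports $s$ when $s=a$, and otherwise follows the algorithm with a probability $\gamma\in(0,1)$ that is strictly increasing in $\alpha$. In this equilibrium (4) and (5) are equalities, so the constant in the first inequality of (2) cannot be improved.

**Proposition 3.** *In Weitzner's informative equilibrium, the skill premium is strictly below $g^0(\frac12)$ and strictly decreasing in $\alpha$.*

*Proof.* The low-skill worker is right with probability $h-e_+$ when the algorithm is right and $h-e_-$ when it is wrong, where

$$e_+=\delta-\gamma(1-\ell),\qquad e_-=\delta+\gamma\ell.$$

In these two events, the reputational reward for being right rather than wrong is

$$w_\pm=\frac{h}{2h-e_\pm}-\frac{1-h}{2-2h+e_\pm}=\frac{e_\pm}{(2h-e_\pm)(2-2h+e_\pm)}.$$

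The low-skill worker is indifferent when $s\ne a$, so $\alpha(1-\ell)w_+=(1-\alpha)\ell w_-$. In particular $0<e_+<e_-$.

Both types are willing to report their signals, so $g=\delta K$ with $K=\alpha w_++(1-\alpha)w_-$. Indifference gives $\alpha w_+=\ell K$ and $(1-\alpha)w_-=(1-\ell)K$, and hence $1/K=\ell/w_++(1-\ell)/w_-$. Using $\ell e_++(1-\ell)e_-=\delta$,

$$\frac\delta g=4h(1-h)\left(\frac\ell{e_+}+\frac{1-\ell}{e_-}\right)+4h-2-\delta.$$

The right side depends on $\alpha$ only through $\gamma$, and equals $\delta/g^0(\frac12)$ at $\gamma=0$. Its derivative in $\gamma$ is $4h(1-h)\ell(1-\ell)(e_+^{-2}-e_-^{-2})$, which is positive whenever $0<e_+<e_-$. ∎

Thus the manager learns less about the worker when she can compare his forecast with an algorithm's, and less still as the algorithm improves.

Among efficient workflows, the one that does the high-skill worker the least harm can be found exactly.

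**Proposition 4.** *Let $p=\frac12$. The largest skill premium in any first-best equilibrium of any workflow is*

$$g^{FB}=\frac{(h-\ell)(h-\alpha)}{(h+\ell)(2-h-\alpha)}\in\big(0,g^0(\tfrac12)\big).$$

*Proof.* In a first-best equilibrium the high-skill worker's forecast is $s$. Let $R_1$ and $R_0$ be his expected reputations when it is right and when it is wrong. Then (4) reads $\bar\upsilon R_1+(1-\bar\upsilon)R_0\le\frac12$. Since $g=2U_H-1$ and $U_H=hR_1+(1-h)R_0$, it follows that

$$g\le\frac{\delta(1-2R_0)}{h+\ell}.\tag{8}$$

On the high-skill worker's records, $P(z)=P(z\mid H)/(2r(z))$. Summing over those with $m\neq\omega$ and applying Jensen's inequality,

$$\frac{2-h-\alpha}{2}=P(m\ne\omega)\ge\frac{1-h}{2R_0}.$$

Substituting this lower bound on $R_0$ into (8) gives $g\le g^{FB}$.

To attain the bound, set $R_0=(1-h)/(2-h-\alpha)$ and define $R_1$ by $\bar\upsilon R_1+(1-\bar\upsilon)R_0=\frac12$. Since $\rho_0<R_0<\frac12$, we have $\frac12<R_1<\rho_1$. Since $(h+\alpha)/2>\bar\upsilon$, we also have $(h+\alpha)R_1+(2-h-\alpha)R_0>1$, that is, $R_1>h/(h+\alpha)$. Hence there is $\zeta\in(0,1)$ with

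$$R_1=\frac{h}{h+\alpha(1-\zeta)}.$$

Consider the following workflow. Without seeing $a$, the worker confidentially either submits a forecast or delegates, in which case $m=a$. The record is $(m,\omega)$, except that a correct delegated forecast is flagged with probability $\zeta$.

Suppose the high-skill worker submits $s$ and the low-skill worker delegates. Reputation is then $R_1$ after an unflagged success, $R_0$ after a failure and $0$ after a flag. Submitting $s$ yields $\upsilon_\theta R_1+(1-\upsilon_\theta)R_0$, and submitting its opposite yields less. Delegating yields either type

$$\alpha(1-\zeta)R_1+(1-\alpha)R_0=1-hR_1-(1-h)R_0=\ell R_1+(1-\ell)R_0.$$

So these strategies form a first-best equilibrium, with premium $\delta(R_1-R_0)=g^{FB}$. Proposition 2 gives $g^{FB}<g^0(\frac12)$. ∎

The flag withholds credit for some of the algorithm's successes. It is used as often as possible without driving the low-skill worker back to his own signal.

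## 5 Labor Market Implications

I now make adoption voluntary. The prior is $\frac12$, and $\bar A=\max\{\alpha,(h+\ell)/2\}$. The firm offers a workflow and a flat bonus $b\ge0$ for accepting it. The bonus is added to the worker's reputation, so its unit is the wage gap between workers known to be high-skill and known to be low-skill.

Knowing $\theta$ but not yet $s$, the worker publicly accepts or declines. The manager's belief moves to $p_A$ or $p_D$ respectively, by Bayes' rule where it applies. A belief of $0$ or $1$ is not revised further.

- After acceptance, an equilibrium of the workflow at belief $p_A$ is played, and type $\theta$ receives $U_\theta+b$.
- After refusal, the truthful benchmark is played, and he receives $B_\theta(p_D)$. The firm may still combine his announcement with $a$.

In equilibrium each type chooses optimally, possibly at random.

The firm could sustain any workflow if refusal were taken as proof of low skill. That belief is unreasonable when the high-skill worker is the one more tempted to refuse, which motivates the following restriction.

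**Definition 2.** An equilibrium with payoffs $V_H,V_L$ is *unstable* if nobody refuses and there is a belief $p$ with $B_H(p)>V_H$ and $B_L(p)<V_L$. Otherwise it is *stable*.

This is the D1 criterion (Banks and Sobel, 1987; Cho and Kreps, 1987) applied to refusal. Each $B_\theta$ is continuous and strictly increasing. So such a $p$ exists exactly when the beliefs at which the high-skill worker strictly gains form a nonempty set containing all those at which the low-skill worker weakly gains. D1 then attributes refusal to the high-skill worker, who refuses.

For $g\in[0,g^0(\frac12)]$, let $q(g)$ be the unique solution of $g^0(q)=g$ in $[p^*,1]$, and define

$$\beta(g)=\big(q(g)-\tfrac12\big)(1-g).$$

By Proposition 1, $\beta$ is continuous and strictly decreasing, with $\beta(0)=\frac12$. The two thresholds are

$$b^*=\beta\big(g^0(\tfrac12)\big)=\frac{(h-\ell)(h+\ell-1)}{(h+\ell)(2-h-\ell)},\qquad b^{**}=\beta(g^{FB}),$$

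and they satisfy $0<b^*<b^{**}<\frac12$. The next two lemmas deal with full and partial adoption.

**Lemma 2.** *Take an equilibrium of a workflow at belief $\frac12$ with premium $g<g^0(\frac12)$. Acceptance by both types, followed by this equilibrium, is the outcome of a stable equilibrium if and only if $b\ge\beta(g)$.*

**Lemma 3.** *Consider an equilibrium in which acceptance and refusal both have positive probability.*

*(a) If $b<\frac12$, both types refuse with positive probability.*

*(b) If $b\le b^*$, then $b=0$, $p_A=p_D=\frac12$, and the workflow's premium is $g^0(\frac12)$.*

*Proof.* See Appendix. ∎

**Proposition 5 (Algorithm Refusal).**

*(i) Some workflow has a stable equilibrium that achieves complementarity if and only if $b>b^*$.*

*(ii) Some workflow has a stable equilibrium that achieves the first-best if and only if $b\ge b^{**}$.*

*Proof.* (i) Let $b\le b^*$ and take a stable equilibrium. By Lemma 3(b), every choice made with positive probability leaves the belief at $\frac12$.

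If acceptance occurs, the workflow's premium equals $g^0(\frac12)$. Under partial adoption this is Lemma 3(b). Under full adoption, Lemma 1(a) and Proposition 2 give $0\le g\le g^0(\frac12)$. By Lemma 2, $g<g^0(\frac12)$ would require $b\ge\beta(g)>b^*$.

Accuracy is therefore at most $\bar A$ after acceptance, by Proposition 2. It is at most $\bar A$ after refusal, by Lemma 1(b).

Now let $b>b^*$. After acceptance, hold a public lottery. With probability $\varepsilon>0$, run the workflow of Proposition 4. Otherwise run the benchmark, taking the worker's announcement as the final forecast if $\bar\upsilon\ge\alpha$ and the algorithm's signal if not. Accuracy is

$$(1-\varepsilon)\bar A+\varepsilon\,\frac{h+\alpha}2>\bar A,$$

and the premium is $g_\varepsilon=(1-\varepsilon)g^0(\frac12)+\varepsilon g^{FB}$. For small $\varepsilon$ we have $\beta(g_\varepsilon)\le b$, so Lemma 2 applies.

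(ii) If $b\ge b^{**}$, apply Lemma 2 to the workflow of Proposition 4. Conversely, suppose that $b<b^{**}$ and a stable equilibrium is first-best. If refusal occurs, both types sometimes refuse, by Lemma 3(a). The forecast after refusal then depends on $(s,a)$ in the same way for both types, which is not first-best. Hence both types accept. Proposition 4 gives $g\le g^{FB}$, and Lemma 2 gives $b\ge\beta(g)\ge b^{**}$, a contradiction. ∎

Intuitively, a flat bonus raises both types' payoffs equally, and so cannot restore the premium that the workflow removes. Refusal offers a larger premium at every belief between $\frac12$ and $p^*$. It remains a credible sign of skill until the bonus outweighs all of those beliefs. This is why an arbitrarily small gain in accuracy has a price bounded away from zero. Indeed,

$$b^*=\frac{h+\ell-1}{h-\ell}\,g^0(\tfrac12)>g^0(\tfrac12).$$

For $b\le b^*$ a stable equilibrium always exists. Everyone refuses and $p_A=0$, which deters acceptance because $b^*<B_L(\frac12)$. Suppose the firm offers Weitzner's game, with the informative equilibrium played at belief $\frac12$. Then Proposition 3 and the proof of (i) show that universal refusal is the only stable outcome. The partial aversion of the low-skill worker becomes complete refusal by both types.

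For magnitudes, take Weitzner's example $\ell=0.55$, $\alpha=0.60$, $h=0.62$. Access to the algorithm lowers the skill premium only from $0.00505$ to $0.00499$. Nevertheless $b^*\approx0.012$ and $b^{**}\approx0.42$.

## 6 Model Discussion and Applications

In this section I examine which assumptions the results need.

**Beliefs about refusal.** The two thresholds rely on D1. The impossibility of complementarity at $b=0$ needs only that an unexpected refusal is not bad news, that is, $p_D\ge\frac12$. Full adoption then requires $U_H\ge B_H(\frac12)$, so Proposition 2 applies. Lemma 3 uses no refinement.

**Observability.** The impossibility holds even if the algorithm's signal is hidden from the manager, while the constructions above the thresholds use that option. What matters for the impossibility is that the final forecast and the decision to adopt are visible. The model therefore fits professionals who can verifiably work without the tool. It does not fit workers who can consult it undetected.

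**Many skill levels.** A version of the conflict survives with a continuum of types. Let the precision $\upsilon$ have a positive density on an interval in $(\frac12,1)$, and let reputation be $r(z)=E[\upsilon\mid z]$. The benchmark reputations are now $\rho_1=E[\upsilon\mid s=\omega]$ and $\rho_0=E[\upsilon\mid s\ne\omega]$. Type $\upsilon$ earns $B(\upsilon)=\upsilon\rho_1+(1-\upsilon)\rho_0$ unaided.

**Proposition 6.** *With a continuum of skills, suppose the record includes $a$. In every equilibrium with $A>\max\{\alpha,E[\upsilon]\}$, a positive mass of types earn strictly less than they do unaided.*

*Proof.* See Appendix. ∎

This is weaker than Proposition 2, since it does not say that the losers are the most skilled.

**Many forecasts.** Return to two equally likely types. Suppose the worker forecasts $n$ cases, independent given $\theta$, before any outcome is revealed. The record includes all forecasts and outcomes, and $A$ is the expected share of correct forecasts. Let $\bar A_n$ be the best accuracy of a rule that uses all the worker's and the algorithm's signals but not $\theta$.

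Let $\rho$ be the probability of high skill given all the worker's signals and all outcomes. It is strictly increasing in the number of correct signals, so unaided truth-telling is again an equilibrium. It pays the high-skill worker $B_H=2E[\rho^2]$.

**Proposition 7.** *With $n$ forecasts:*

*(i) every equilibrium of every workflow with $U_H\ge B_H$ satisfies*

$$A\le\bar A_n+2\sqrt{E\big[(\rho-\tfrac12)^4/\rho\big]};$$

*(ii) if $n\ge2$, some workflow has an equilibrium with $U_H>B_H$.*

*Proof.* See Appendix. ∎

Part (ii) shows that the exact bound does not extend beyond one forecast. Part (i) shows that the conflict remains when the track record says little about skill. For fixed $n$ and $h$ bounded away from one, $\rho-\frac12=O(\delta)$, so the permitted gain is $O(\delta^2)$. By comparison, the first-best exceeds $\max\{\alpha,\bar\upsilon\}$ by $\frac12\min\{h-\alpha,\alpha-\ell\}$, which can be as large as $\delta/4$.

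## 7 Conclusion

In Weitzner's model, the pairing of a worker and an algorithm beats both of its members only if low-skill workers use the algorithm differently from high-skill workers. This paper shows that any such gain comes at the expense of the high-skill worker's reputation, however the firm arranges communication and disclosure around a public forecast. When he can visibly refuse and beliefs satisfy D1, redesigning the workflow cannot deliver complementarity, and a flat bonus does so only above a threshold that exceeds the whole unaided skill premium. The inefficient overrides come from low-skill workers, but the resistance to adoption starts with high-skill workers.

## A Additional Proofs

**Proof of Lemma 1.** (a) The high-skill worker can reverse his signal with probability $\delta/(2h-1)$, which lowers its precision to $\ell$, and then use the low-skill worker's strategy. This earns him $U_L$.

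For (b) and (c), consider two conditionally independent signals with precisions $\upsilon,\alpha>\frac12$. The more precise signal always names a most likely state, and names the only one if $\upsilon\ne\alpha$. A randomized rule based on the two signals therefore has accuracy at most $\max\{\upsilon,\alpha\}$. When $\upsilon\ne\alpha$, equality holds exactly if the rule follows the more precise signal.

If both types use one strategy, $m$ is such a rule with $\upsilon=\bar\upsilon$, which gives (b). Conditional on the type, $m$ is such a rule with $\upsilon=\upsilon_\theta$, which gives (c). ∎

**Proof of Lemma 2.** The payoffs from accepting are $V_H=\frac12+b+\frac g2$ and $V_L=\frac12+b-\frac g2$. The belief $p_D=0$ deters refusal, so only stability is at issue. By (1), the average benchmark payoff is

$$\bar B(p)=\tfrac12\big(B_H(p)+B_L(p)\big)=\tfrac12+\big(p-\tfrac12\big)\big(1-g^0(p)\big).$$

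Thus $\bar B(\frac12)=\frac12$ and $\bar B(q(g))=\frac12+\beta(g)$.

If $b<\beta(g)$, continuity gives $p\in[\frac12,q(g))$ with $\bar B(p)=\frac12+b$. Proposition 1 gives $g^0(p)>g$. Hence $B_H(p)>V_H$ and $B_L(p)<V_L$, and the equilibrium is unstable.

If $b\ge\beta(g)$, then $B_H(q(g))\le V_H$. Any $p$ with $B_H(p)>V_H$ must therefore exceed $q(g)$, so $g^0(p)<g$. It follows that $B_L(p)=B_H(p)-g^0(p)>V_H-g=V_L$, and the equilibrium is stable. ∎

**Proof of Lemma 3.** The prior $\frac12$ is a strict convex combination of $p_A$ and $p_D$.

(a) Suppose $p_D=0$. The low-skill worker sometimes refuses and earns $0$. But $p_A>\frac12$, so accepting and imitating the high-skill worker would earn him a positive payoff, a contradiction.

Suppose $p_D=1$. The low-skill worker always accepts and $p_A<\frac12$. By (1) and Lemma 1(a) he earns at most $p_A+b<1$, whereas refusing would earn $1$. This is again a contradiction, so $0<p_D<1$.

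(b) By (a), $0<p_D<1$. If $p_A=1$, accepting would pay at least $1>B_L(p_D)$, and the low-skill worker would not refuse. If $p_A=0$, he sometimes accepts and earns $b$, and $p_D>\frac12$. This is impossible, because

$$B_L(p_D)>B_L(\tfrac12)=\tfrac12\big(1-g^0(\tfrac12)\big)>\big(p^*-\tfrac12\big)\big(1-g^0(\tfrac12)\big)=b^*.$$

So both beliefs are interior, and both types are indifferent between accepting and refusing. By (1), this means

$$g=g^0(p_D),\qquad b=(p_D-p_A)(1-g).$$

Suppose $b>0$. Then $p_A<\frac12<p_D$. Propositions 2 and 1 give

$$g^0(p_D)=g\le g^0(p_A)<g^0(\tfrac12),$$

so $p_D>p^*$. Hence $b>(p^*-\frac12)(1-g^0(\frac12))=b^*$, a contradiction. Therefore $b=0$. Since $g<1$, it follows that $p_A=p_D=\frac12$ and $g=g^0(\frac12)$. ∎

**Proof of Proposition 6.** Let $U(\upsilon)$ be the equilibrium payoff and $\bar\upsilon=E[\upsilon]$. Suppose $U\ge B$ almost everywhere. Both have mean $\bar\upsilon$, so $U=B$ almost everywhere. I show that $A\le\max\{\alpha,\bar\upsilon\}$.

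Let $R_1(\upsilon)$ and $R_0(\upsilon)$ be the expected reputations from type $\upsilon$'s strategy conditional on $s=\omega$ and on $s\ne\omega$. A type $\upsilon'$ who uses that strategy earns $\upsilon'R_1(\upsilon)+(1-\upsilon')R_0(\upsilon)$. For almost every $\upsilon$, this affine function of $\upsilon'$ lies weakly below the affine function $B$ and touches it at the interior point $\upsilon$. The two therefore coincide, so $R_1(\upsilon)=\rho_1$ and $R_0(\upsilon)=\rho_0$.

Let $\rho$ equal $\rho_1$ if $s=\omega$ and $\rho_0$ otherwise. The previous step gives

$$E[r\rho]=E[\rho^2],\qquad E[r^2]=E[\upsilon r]=E[\upsilon\rho]=E[\rho^2].$$

Hence $E[(r-\rho)^2]=0$, and $r=\rho$ almost surely. Since $\rho_1>\rho_0$ and the record contains $\omega$, the record reveals $s$. Consequently $E[(\upsilon-\rho)f(s,a,m,\omega)]=0$ for every function $f$.

Fix a value of $(s,a,m)$, and let $x(\upsilon)$ be the probability that type $\upsilon$ produces $m$ given $(s,a)$. This probability does not depend on $\omega$. Take $f$ to be the indicator of this value, first together with $\omega=s$ and then together with $\omega\ne s$. This gives

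$$E[(\upsilon-\rho_1)\,\upsilon\, x(\upsilon)]=0,\qquad E[(\upsilon-\rho_0)(1-\upsilon)\,x(\upsilon)]=0.$$

Their sum is $E[(\upsilon-B(\upsilon))x(\upsilon)]=0$. Since $\upsilon-B(\upsilon)=(1-\rho_1+\rho_0)(\upsilon-\bar\upsilon)$, we obtain $E[\upsilon x(\upsilon)]=\bar\upsilon E[x(\upsilon)]$.

So $(s,a,m,\omega)$ is distributed as if a single worker of precision $\bar\upsilon$ used the rule $E[x(\upsilon)]$. The argument for Lemma 1(b) gives $A\le\max\{\alpha,\bar\upsilon\}$. ∎

**Proof of Proposition 7.** (i) The derivations of (3), (4), (5) and (7) do not use that $\rho$ takes two values. They hold here, with $c(z)$ the share of correct forecasts and $\tilde A\le\bar A_n$. Let $X=\tilde E[r/\rho]-1$, so that $X\ge\chi^2$. By (3), $\tilde E[\rho/r]=\sum_{z:\tilde P(z)>0}P(z)\le1$. Hence

$$\tilde E\left[\frac{(r-\rho)^2}{r\rho}\right]=\tilde E[r/\rho]+\tilde E[\rho/r]-2\le X.$$

Let $M=\sqrt{E[(\rho-\frac12)^4/\rho]}$. Multiply the identity $\rho=1-\frac1{4\rho}+(\rho-\frac12)^2/\rho$ by $r-\rho$ and take expectations. Using (4), the Cauchy–Schwarz inequality and $r\le1$,

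$$\frac{U_H-B_H}2\le-\frac X4+\tilde E\left[\frac{(\rho-\frac12)^2(r-\rho)}{\rho}\right]\le-\frac X4+M\sqrt X.$$

If $U_H\ge B_H$, then $\sqrt X\le4M$, and (7) gives $A\le\bar A_n+2M$.

(ii) For $k=0,\dots,n$, let $\pi_k$ be the probability of exactly $k$ correct signals, and let $\rho_k$ be the corresponding value of $\rho$. Consider the map

$$(r_0,\dots,r_n)\mapsto\Big(\sum_k\pi_k\frac{\rho_k}{r_k},\ \sum_k\pi_kr_k,\ \sum_k\pi_k\rho_kr_k\Big).$$

At $r=\rho$ its value is $(1,\frac12,\frac12B_H)$, and its derivative has rows $(-\pi_k/\rho_k)$, $(\pi_k)$ and $(\pi_k\rho_k)$. These rows are linearly independent, because a nonzero quadratic cannot vanish at three distinct values $\rho_k$. The map is therefore open near $\rho$. So there is an increasing vector $r\in(0,1)^{n+1}$ whose image is $(1,\frac12,\frac12U)$ for some $U>B_H$.

Let the workflow use the algorithm's forecasts and publish a grade. Without seeing the algorithm's signals, the worker confidentially either submits $n$ guesses or abstains. If he submits, the grade is his number of correct guesses. If he abstains, it is drawn independently with probabilities $\lambda_k=2\pi_k\rho_k(1-r_k)/r_k$, which sum to one.

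Suppose the high-skill worker submits his signals and the low-skill worker abstains. Then grade $k$ carries reputation $r_k$. Since $r$ is increasing, a worker who submits does best to submit his signals. This pays the high-skill worker $U>\frac12$ and the low-skill worker $2\sum_k\pi_kr_k-U=1-U$. Abstaining pays either type $\sum_k\lambda_kr_k=1-U$. These strategies therefore form an equilibrium with $U_H=U>B_H$. ∎
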